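\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\LP}{\mathcal{ALCP}i_{R^+}}
\newcommand{\LQP}{\mathcal{ALCQP}i_{R^+}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\hull}{\mathrm{hull}}
\newcommand{\nxt}{\mathrm{next}}

\begin{document}

\mainmatter

\title{Rational and Integer Grading on a Transitive Role with Ungraded Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies \emph{part restrictions}, the Description Logic constructors for rational grading, when they are applied to a transitive role. The language has one transitive role, whose inverse occurs only in existential and universal restrictions. Terminologies are allowed, and all neighbourhoods are finite. We prove that with part restrictions alone satisfiability is EXPTIME-complete. Number restrictions alone are known to be decidable, but we show that the two kinds of grading together make satisfiability $\Sigma^1_1$-complete, and finite satisfiability undecidable. If the role is required to be acyclic, the combined logic is 2EXPTIME-complete. Both our decidable cases have the finite model property. All lower bounds hold for any one fixed rational index in $(0,1)$, and need no number restriction other than `at most one'.
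\end{abstract}

\section{Introduction}

Transitive roles let a Description Logic (DL) speak about all components of an object, at whatever depth they lie. Inverse roles let it speak about the wholes to which a component belongs. Counting along such roles is delicate. Number restrictions (\emph{integer grading}) on transitive roles are undecidable in the presence of role hierarchies \cite{HST}. Without hierarchies and inverses they are NEXPTIME-complete \cite{KP,GIJ}. For one transitive role with its inverse, the logic is undecidable if both directions are graded \cite{Zol}. Bednarczyk, Kiero\'nski and Witkowski \cite{BKW} proved it decidable if the inverse is \emph{ungraded}, i.e., used only with $\exists$ and $\forall$.

\emph{Rational grading} is realized by part restrictions, which generalize the majority operators of \cite{PS}. The concept $MrR.C$ says that the proportion of $R$-successors lying in $C$ exceeds the \emph{index} $r$. Yanchev \cite{Yan} adds part restrictions to $\mathcal{ALCQIH}_{R^+}$, presents a tableaux algorithm, and argues for treating rational grading separately from integer grading. In that logic both kinds are confined to simple roles. So, if $\cn{has\_part}$ is transitive, one may not write $M\frac23\,\cn{has\_part}.\cn{Recyclable}$.

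On non-transitive roles the two kinds of grading combine at no cost. Presburger constraints cover both, and reasoning with them is in PSPACE without terminologies and in EXPTIME with them \cite{DL,Baa,KPS}. The latter bound survives the addition of inverses \cite{LT}. Less is known about transitive roles. Baader et al.\ \cite{BBDK} show that transitivity makes $\mathcal{ALCSCC}$ undecidable; the constraints of that logic can relate several roles to each other. The closest work on rational grading is by Feng \cite{Feng}, who axiomatizes the modal logic ML($\#$) of comparisons between numbers of successors over transitive frames, and proves it decidable. That logic has neither inverses nor number restrictions.

We ask whether rational and integer grading remain compatible on a transitive role. We take the setting of \cite{BKW}, one transitive role with ungraded inverse, and the finite neighbourhoods of \cite{Yan}. The answer, for satisfiability with respect to terminologies, is as follows.

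\begin{center}
\begin{tabular}{l|c|c}
 & \ transitive\ \ & \ transitive and acyclic\\ \hline
part restrictions & \ EXPTIME-complete\ \ & EXPTIME-complete\\
part and number restrictions\ \ & $\Sigma^1_1$-complete & 2EXPTIME-complete
\end{tabular}
\end{center}

Thus each kind of grading is decidable alone, while their combination is not even arithmetical. The reason is that `at most one' restrictions can close a cycle so that it stores a natural number, and part restrictions can then compare two such numbers. Without cycles, only exponentially many successors of an object need to be tracked, and the others can be multiplied. We prove this with a \emph{subspace technique}. As a by-product, ML($\#$) over finite transitive frames turns out to be EXPTIME-complete. The proofs of all lemmas are in the appendix.

\section{Syntax and Semantics of $\LQP$}

\begin{definition}
Fix one role name $R$. The $\LP$-\emph{concepts} are built from concept names and $\top$ by $\neg$, $\sqcap$, $\sqcup$ and the constructors
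\[
\exists R.C,\quad \forall R.C,\quad \exists R^-\!.C,\quad \forall R^-\!.C,\quad MrR.C,\quad WrR.C,
\]
where $r\in(0,1)$ is rational. The $\LQP$-\emph{concepts} may also use $\geqslant\! kR.C$ and $\leqslant\! kR.C$. Numbers are written in binary. A \emph{terminology} is a finite set of inclusions $C\sqsubseteq C'$.
\end{definition}

The small $i$ indicates that the inverse is ungraded. In an \emph{interpretation}, $R$ is a transitive relation, and, as in \cite{Yan}, every object has finitely many successors and finitely many predecessors. The domain may be infinite. An interpretation is \emph{acyclic} if $R$ is irreflexive.

We write $R(w)$ for the set of successors of $w$, and $\sharp C$ for the number of successors of the current object which lie in $C$. Then $MrR.C$ holds iff $\sharp C>r\cdot\sharp\top$, and $WrR.C$ means $\neg MrR.\neg C$. The other constructors have their usual meaning. A \emph{model} of a concept $D$ and a terminology $\T$ is an interpretation in which the inclusions of $\T$ hold and $D$ is nonempty. \emph{Satisfiability} is the problem whether there is a model.

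The upper bounds are proved for a richer language. It has the Boolean connectives, $\exists R^-\!.C$, and the \emph{linear restrictions}
\[
a_1\,\sharp C_1+\dots+a_k\,\sharp C_k\geq b
\]
with integers $a_i,b$ in binary. Such a restriction is \emph{homogeneous} if $b\in\{0,1\}$, that is, if it says that the left side is non-negative, or that it is positive. The negation of $\lambda\geq b$ is $-\lambda\geq 1-b$, so negation preserves homogeneity. As $\exists R.C$ is $\sharp C\geq1$, and $M\frac pqR.C$ is $q\,\sharp C-p\,\sharp\top\geq1$, homogeneous restrictions suffice for $\LP$.

\section{Premodels}

Fix $D$ and $\T$ in the richer language. For every sub-concept $\exists R^-\!.C$ we add to $\T$ the valid inclusion
\begin{equation}\label{eq:conv}
C\sqsubseteq\forall R.\exists R^-\!.C .
\end{equation}
Let $C_1,\dots,C_d$ be all sub-concepts of $D$ and $\T$. A \emph{type} is a vector $t\in\{0,1\}^d$ of truth values for them which respects the Boolean connectives and the inclusions of $\T$. It \emph{contains} $C_i$ if $t_i=1$. A \emph{demand} of $t$ is a concept $C$ such that $t$ contains $\exists R^-\!.C$.

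The \emph{profile} of $t$ is the set of linear restrictions it contains. These restrictions, together with the negations of the remaining ones, form a system of inequalities for the vector $(\sharp C_1,\dots,\sharp C_d)$. Its solution set
\[
K_t=\{x\in\mathbb{Q}^d\mid A_tx\geq b_t\}
\]
depends only on the profile. We fix $n\geq d$, polynomial in the input size, such that the entries of all $A_t$ and $b_t$ have absolute value at most $2^n$.

If points $u$ carry types $\tau(u)$, we put $v(X)=\sum_{u\in X}\tau(u)$ for a finite set $X$.

\begin{definition}
A \emph{premodel} is a set with a transitive relation $R$ and an assignment $\tau$ of types, such that for every point $w$:
\begin{enumerate}
\item $w$ is \emph{correct}: $R(w)$ is finite and $v(R(w))\in K_{\tau(w)}$;
\item every demand $C$ of $\tau(w)$ is \emph{met}: the type of some predecessor of $w$ contains $C$.
\end{enumerate}
It is \emph{bounded} if the sizes of the sets $R(w)$ have a common finite bound.
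\end{definition}

Every model, with the true types, is a premodel. A point of a premodel may have infinitely many predecessors. The next lemma removes this defect from bounded premodels. Its proof follows an idea used to extend partial automorphisms of structures with unary functions \cite{EHN}.

\begin{lemma}\label{lem:fold}
If some type occurring in a bounded premodel contains $D$, then $D$ and $\T$ have a finite model. The model is acyclic if the premodel is.
\end{lemma}

The chains of a model can be arbitrarily long. The familiar choice of extremal witnesses in transitive frames gives a bounded substitute for height.

\begin{lemma}\label{lem:rank}
On every model there is a function $h_0$ with values in $\{0,\dots,2^{d+1}\}$ such that $wRu$ implies $h_0(u)\leq h_0(w)$, and for every object $w$ and type $s$:
\begin{enumerate}
\item if $w$ has a successor of type $s$, it has one, $u$, with $uRw$ or $h_0(u)<h_0(w)$;
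\item if $w$ has a predecessor of type $s$, it has one, $y$, with $wRy$ or $h_0(w)<h_0(y)$.
\end{enumerate}
\end{lemma}

A \emph{positive combination} of a finite set $U$ of vectors is a sum $\sum_{s\in U}m_ss$ in which all $m_s$ are positive rationals. For $U=\emptyset$ it is the zero vector.

\begin{lemma}\label{lem:span}
If finite sets $U\subseteq U'$ in $\mathbb{Q}^d$ have the same linear span, then every positive combination of $U$ is a positive combination of $U'$.
\end{lemma}

\section{Deciding $\LP$}\label{sec:hom}

In this section all restrictions are homogeneous, so $K_t$ is closed under multiplication by rationals $\geq1$. We use type elimination \cite{Pra,KPS}. It would be natural to record, for each object, the set of types of its successors, but there are doubly exponentially many such sets. By Lemma~\ref{lem:span} it is enough to record their span. A span has a basis of at most $d$ types, so there are at most $2^{d^2}$ spans.

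\begin{definition}
A \emph{state} is a triple $(t,L,h)$, where $t$ is a type, $L$ is a subspace spanned by types, and the \emph{rank} $h$ lies in $\{0,\dots,2^{d+1}\}$. States $(t,L,h)$ and $(t',L',h')$ are \emph{mates} if $L=L'$, $h=h'$, and $t,t'$ lie in $L$ and have the same profile. We write $(t',L',h')\prec(t,L,h)$ if the two states are mates, or if $t'\in L$, $L'\subseteq L$ and $h'<h$.

A set $\mathcal S$ of states is \emph{good} if for every $\sigma=(t,L,h)\in\mathcal S$:
\begin{itemize}
\item[]\emph{(G1)} the set $U(\sigma)$ of the types of the states $\sigma'\prec\sigma$ in $\mathcal S$ spans $L$, and has a positive combination in $K_t$;
\item[]\emph{(G2)} every demand of $t$ is contained in the type of some $\sigma'\succ\sigma$ in $\mathcal S$.
\end{itemize}
\end{definition}

The relation $\prec$ is transitive, and being mates is symmetric and transitive.

\begin{lemma}\label{lem:hom}
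For homogeneous restrictions the following are equivalent: (i)~$D$ and $\T$ have a model; (ii)~some good set has a state whose type contains $D$; (iii)~$D$ and $\T$ have a finite model. Condition (ii) is decidable in exponential time. The same holds for acyclic models, if no states are regarded as mates.
\end{lemma}

\section{Subspace Technique}

Now arbitrary linear restrictions are allowed, and models are acyclic. The successors of an object can no longer be multiplied freely. We separate those which can from those which cannot.

\subsection{The least admissible subspace}

Put $\gamma=n2^n$ and $\Lambda=2n\cdot n!\,\gamma^n+1$. Let $X$ be a finite set of points with types. A subspace $L\subseteq\mathbb{Q}^d$ is \emph{admissible} for $X$ if at most $\Lambda^{d-\dim L}$ points of $X$ have their type outside $L$.

\begin{lemma}\label{lem:least}
There is a least admissible subspace $L(X)$ for $X$. If $X\subseteq X'$, then $L(X)\subseteq L(X')$.
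\end{lemma}

\begin{definition}
Let $p\in\mathbb{N}^d$, let $E$ be a set of types, and let $t$ be a type. The triple $(p,E,t)$ is \emph{elastic} if $p+\sum_{s\in E}m_ss\in K_t$ for some $m\in\mathbb{N}^E$, and $A_tx\geq0$ for some positive combination $x$ of $E$.
\end{definition}

For an elastic triple we can add large multiples of $x$. So there are integer solutions $m$ all of whose entries are as large as we wish.

\begin{lemma}\label{lem:elastic}
Let $v(X)\in K_t$. Let $P$ be the set of points of $X$ with type outside $L(X)$, and $E$ the set of types of the other points of $X$. Then $(v(P),E,t)$ is elastic.
\end{lemma}

The monotonicity in Lemma~\ref{lem:least} is what fits this separation to transitivity. A type which can be multiplied below an object can also be multiplied below each of its predecessors.

\subsection{Networks}

Put $B=\Lambda^d$, $F=(B+1)^{d+1}$ and $H=2^{d+1}+(B+1)(d+1)$. These numbers are at most exponential in a polynomial of $n$. A network remembers the exceptional successors of a point individually, and the others only by their types.

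\begin{definition}
Let every point $w$ of a set $V$ carry a type $\tau(w)$, a set of types $E(w)$, a \emph{rank} $h(w)\in\{0,\dots,H\}$, and a finite set $P(w)\subseteq V$. We write $u\prec w$ if $h(u)<h(w)$, $E(u)\subseteq E(w)$, and every point of $\{u\}\cup P(u)$ lies in $P(w)$ or has its type in $E(w)$. Let $\hull(w)$ be the least set containing $w$ and closed under $P$. We call $V$ a \emph{network} if for every $w$:
\begin{itemize}
\item[]\emph{(N1)} every $u\in P(w)$ satisfies $u\prec w$ and $\tau(u)\notin E(w)$;
\item[]\emph{(N2)} $(v(P(w)),E(w),\tau(w))$ is elastic;
\item[]\emph{(N3)} $\hull(w)$ has at most $F$ points.
\end{itemize}
The network is \emph{saturated} if every $w$ meets the following \emph{requirements}:
\begin{itemize}
\item[]\emph{(S1)} for each $s\in E(w)$, some $u\prec w$ has type $s$;
\item[]\emph{(S2)} for each demand $C$ of $\tau(w)$, the type of some $y\succ w$ contains $C$.
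\end{itemize}
It is a network \emph{for} $D$ if the type of some point contains $D$.
\end{definition}

The relation $\prec$ is transitive. A $P$-closed subset of a network is again a network, with the same relation $\prec$ between its points.

\begin{lemma}\label{lem:complete}
If $D$ and $\T$ have an acyclic model, then there is a saturated network for $D$.
\end{lemma}

\begin{lemma}\label{lem:sound}
If there is a saturated network for $D$, then $D$ and $\T$ have a finite acyclic model.
\end{lemma}

\begin{lemma}\label{lem:decide}
The existence of a saturated network for $D$ is decidable in doubly exponential time.
\end{lemma}

\section{Lower Bounds}

Throughout this section one rational index $r=p/q\in(0,1)$ is fixed, and no other index is used.

\subsection{Arithmetic with one index}

Fix a concept name $\cn N$. A \emph{condition} has the form
\[
\text{at every object in }\cn N\sqcap G:\qquad \sum_i a_i\,[G_i]\,\sharp C_i\geq0\quad(\text{or}>0).
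\]
Here the $a_i$ are binary integers, and $G$ and the $G_i$ are Boolean combinations of concept names. The factor $[G_i]\in\{0,1\}$ is the truth value of $G_i$ at the current object. Each $C_i$ is a conjunction of concept names and their negations, with at least one unnegated name. An equation is a pair of conditions.

The next lemma extends the trick of \cite{BOPT} for comparing cardinalities by percentages. The extension must cope with the fact that auxiliary successors of an object are inherited by its predecessors.

\begin{lemma}\label{lem:arith}
From a finite set $\Phi$ of conditions one can compute in polynomial time a concept $\mathit{Ax}_\Phi$ of role depth one, built from old and fresh concept names by Boolean connectives and $MrR$, such that:
\begin{enumerate}
\item If $\mathit{Ax}_\Phi$ holds everywhere in an interpretation, then $\Phi$ is satisfied.
\item Let an interpretation satisfy $\Phi$, and let no object of $\cn N$ be its own successor. Then $\mathit{Ax}_\Phi$ can be made true everywhere by interpreting the fresh names and adding \emph{blank} objects, which have no successors and lie in no old name. This preserves finiteness and acyclicity.
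\end{enumerate}
\end{lemma}

None of the other concepts and inclusions used below is affected by adding blank objects. We may therefore use conditions freely, provided that the $\cn N$-objects of the intended models are irreflexive.

\subsection{Alternating machines}

An average can single out one successor. If the mean Hamming distance between a requested word and the words held by the successors is less than $1$, then some successor holds the requested word. This lets an object call for a successor configuration.

\begin{lemma}\label{lem:exp}
Satisfiability in $\LP$ is EXPTIME-hard, over all models and over acyclic ones. This holds already for the empty terminology and concepts of role depth two without $R^-$.
\end{lemma}

With `at most one' restrictions, two objects with a common predecessor can be forced to share all but one of exponentially many designated successors. These successors can serve as the cells of a tape.

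\begin{lemma}\label{lem:2exp}
Satisfiability in $\LQP$ over acyclic models is 2EXPTIME-hard, even if all number restrictions have the form $\leqslant\!1R.C$.
\end{lemma}

\subsection{Numbers stored in cycles}

Consider the inclusions
\begin{equation}\label{eq:cycle}
\cn Z\sqsubseteq\cn V,\qquad
\cn V\sqsubseteq\exists R.\cn Z\ \sqcap\ \exists R^-\!.\cn Z\ \sqcap\leqslant\!1R.\cn Z .
\end{equation}

\begin{lemma}\label{lem:cycle}
Let \eqref{eq:cycle} hold, and let $z$ be the only $\cn Z$-successor of $x$. Then $x$ and $z$ have the same $\cn V$-successors.
\end{lemma}

So $z$ stores the number of its $\cn V$-successors. This number is unbounded, and every such $x$ reads the same value. An object above two stores can compare their contents, which suffices for one step of a counter machine.

\begin{lemma}\label{lem:undec}
Satisfiability in $\LQP$ is $\Sigma^1_1$-hard, and satisfiability over finite models is undecidable. Both hold even if all number restrictions have the form $\leqslant\!1R.C$.
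\end{lemma}

\section{The Complexity of Reasoning}

We collect the results. Recall that both logics have one transitive role with ungraded inverse, and that neighbourhoods are finite. Each lower bound holds for every fixed index. Lemmas~\ref{lem:hom} and~\ref{lem:exp} give:

\begin{theorem}\label{th:P}
Satisfiability of $\LP$-concepts with respect to terminologies is EXPTIME-complete, and every satisfiable input has a finite model. The same holds over acyclic models, and in the presence of arbitrary homogeneous linear restrictions.
\end{theorem}

The comparisons $\sharp C\geq\sharp C'$ of ML($\#$) are homogeneous, and they express $\forall R$ and $M\frac12R$. At role depth two this translation is polynomial. Hence:

\begin{corollary}
Satisfiability in ML($\#$) over finite transitive frames is EXPTIME-complete.
\end{corollary}

The connected component of an instance of $D$ in a model is a countable model. Being a model with domain contained in $\mathbb N$ is an arithmetical property. So satisfiability is in $\Sigma^1_1$, and Lemma~\ref{lem:undec} gives:

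\begin{theorem}\label{th:QP}
Satisfiability of $\LQP$-concepts with respect to terminologies is $\Sigma^1_1$-complete. Over finite models it is undecidable.
\end{theorem}

Finally, Lemmas~\ref{lem:complete}--\ref{lem:decide} and~\ref{lem:2exp} give:

\begin{theorem}\label{th:acyclic}
Satisfiability of $\LQP$-concepts with respect to terminologies over acyclic models is 2EXPTIME-complete. Every input with an acyclic model has a finite acyclic model. The same holds in the presence of arbitrary linear restrictions.
\end{theorem}

\section{Conclusion}

On one transitive role with ungraded inverse, keeping rational grading separate from integer grading makes a real difference. Part restrictions alone can be handled in exponential time. Together with `at most one' restrictions they admit no complete effective calculus for subsumption with respect to terminologies. Acyclicity, a natural assumption for proper parthood, restores decidability. Our upper bounds do not cover role hierarchies, nominals, or grading of the inverse.

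\section*{Appendix}

A set of points is \emph{closed} if it contains the successors of its members. A relation is transitive iff every successor set is closed. The \emph{cone} of $w$ is the closed set $\{w\}\cup R(w)$, with the induced relation and types, and with root $w$.

\subsection*{Premodels and homogeneous restrictions}

\begin{proof}[of Lemma~\ref{lem:fold}]
Let all cones have at most $k$ points. The points of the new premodel are the rooted structures with domain contained in $\{1,\dots,k\}$ which are isomorphic to a cone of the old one. There are finitely many of them. The type of such a structure $c$ is the type of its root $x$. The successors of $c$ are the cones, taken inside $c$, of the successors of $x$.

This relation is transitive. Different successors of $x$ give cones with different roots. Hence $c$ is correct, and $c$ is its own successor only if $x$ is.

Let $c$ be a copy of the cone of $w$, and let $y$ be a predecessor of $w$ which meets some demand. Extend the numbering of the cone of $w$ to an injection of the cone of $y$ into $\{1,\dots,k\}$. The image is a predecessor of $c$ which meets that demand. So we have a finite premodel with the same types.

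Interpret the concept names according to the types. By induction, each $C_i$ holds exactly at the points whose type contains it. For linear restrictions this is correctness. If the type of $w$ contains $\exists R^-\!.C$, a witness exists since demands are met. Conversely, suppose that the type of a predecessor $y$ of $w$ contains $C$. By \eqref{eq:conv} and the correctness of $y$, the type of every successor of $y$ contains $\exists R^-\!.C$. As types respect $\T$, we obtain a model. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:rank}]
If $wRu$ but not $uRw$, call $u$ a \emph{proper} successor of $w$, and $w$ a proper predecessor of $u$. Let $h_0(w)$ be the number of types which occur among the proper successors of $w$, plus the number of types which do not occur among its proper predecessors. If $wRu$, both sets of types counted for $u$ are contained in the corresponding sets for $w$.

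Since $R(w)$ is finite, among the successors of type $s$ there is one, $u$, with no proper successor of type $s$. If $uRw$ fails, then $s$ is counted in the first summand for $w$, but not for $u$. This proves claim~1. Claim~2 is symmetric, and uses the finiteness of the set of predecessors. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:span}]
Write $\sum_{s\in U'}s=\sum_{s\in U}c_ss$. Then
\[
\sum_{s\in U}m_ss=\sum_{s\in U}(m_s-\varepsilon c_s)s+\varepsilon\sum_{s\in U'}s ,
\]
and all coefficients are positive for a small rational $\varepsilon>0$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:hom}]
(i)$\Rightarrow$(ii). Give each object $w$ the state $\sigma_w=(\tau(w),L_w,h_0(w))$, where $L_w$ is the span of $\tau(R(w))$. Let $wRu$. If also $uRw$, then $R(u)=R(w)$ contains both objects, so $\sigma_u$ and $\sigma_w$ are mates. If $h_0(u)<h_0(w)$, then $\sigma_u\prec\sigma_w$. For the set of all $\sigma_w$, Lemma~\ref{lem:rank} therefore gives (G2), and also $\tau(R(w))\subseteq U(\sigma_w)\subseteq L_w$. The vector $v(R(w))\in K_{\tau(w)}$ is a positive combination of $\tau(R(w))$, so Lemma~\ref{lem:span} gives (G1).

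(ii)$\Rightarrow$(iii). Let $\mathcal S$ be good. We construct a bounded premodel whose points are labelled by states of $\mathcal S$ and have the types of their labels. A point receives a closed successor set when it is created, and this set never changes. The labels of the successors of a point are $\prec$ its own label.

\emph{The basic operation.} Let $\sigma=(t,L,h)\in\mathcal S$. Suppose that for each $\sigma'\in\mathcal S$ of rank less than $h$ we have infinitely many correct \emph{spare} points labelled $\sigma'$, with a common finite successor set $X_{\sigma'}$. Let $Y$ be a finite closed set whose labels are all $\prec\sigma$. Form a set $X$ from $Y$, the sets $X_{\sigma'}$ for all $\sigma'\prec\sigma$ in $\mathcal S$ of rank less than $h$, and one new point for each mate of $\sigma$ in $\mathcal S$. All labels in $X$ are $\prec\sigma$, so all its types lie in $U(\sigma)$.

By (G1) and scaling, there are integers $m_s\geq|X|$ with $\sum_{s\in U(\sigma)}m_ss\in K_t$. Enlarge $X$ until it has exactly $m_s$ points of each type $s\in U(\sigma)$. If $s$ is the type of some $\sigma'\prec\sigma$ in $\mathcal S$ of smaller rank, use spare points labelled $\sigma'$; their successors are already in $X$. Otherwise use new points, labelled by a mate of $\sigma$ of type $s$. Give every new point the whole resulting set as its successor set, and call this set $X(\sigma,Y)$.

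The set $X(\sigma,Y)$ is closed, and its vector lies in $K_t$. The new points are correct, since they have the profile of $t$. As $\mathcal S$ is finite, the size of $X(\sigma,Y)$ can be bounded by a function of $|Y|$ alone.

\emph{Round $0$.} In order of increasing rank, put $X_\sigma=X(\sigma,\emptyset)$ and create the spare points labelled $\sigma$.

\emph{Round $j\geq1$.} For each point $a$ created in round $j-1$, and each demand $C$ of $a$ which is not yet met, use (G2) to choose a state $\sigma$ above the label of $a$ whose type contains $C$. Form $X(\sigma,Y)$, where $Y$ is the cone of $a$. If $\sigma$ has a mate, it is its own mate, and a new point labelled $\sigma$ meets the demand. Otherwise add one point labelled $\sigma$, with successor set $X(\sigma,Y)$.

A point created in a round $j\geq1$ has a predecessor for every mate of its label in $\mathcal S$. So its unmet demands lead to states of strictly greater rank, and the points of round $j$ have rank at least $j-1$. The construction ends after finitely many rounds. In each round the new successor sets have bounded size. The result is a bounded premodel in which every state of $\mathcal S$ occurs, and Lemma~\ref{lem:fold} applies.

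(iii)$\Rightarrow$(i) is trivial. In the acyclic case mates are not needed in (i)$\Rightarrow$(ii). Without mates, every successor set in (ii)$\Rightarrow$(iii) consists of earlier points, so the premodel is acyclic.

\emph{Complexity.} For a fixed $\sigma$, both (G1) and (G2) persist when $\mathcal S$ grows; for (G1) this is Lemma~\ref{lem:span}. So the largest good set is obtained from the set of all $2^{O(n^2)}$ states by repeatedly deleting the states which violate them. By scaling, (G1) amounts to computing a span and solving a linear program with variables $m_s\geq1$. This takes time polynomial in the number of states \cite{Sch}. \qed
\end{proof}

\subsection*{The subspace technique}

\begin{proof}[of Lemma~\ref{lem:least}]
The space $\mathbb Q^d$ is admissible. Let $L,L'$ be admissible and incomparable, and let $c$ be the larger of their codimensions. Then $L\cap L'$ has codimension at least $c+1$, and at most $2\Lambda^c\leq\Lambda^{c+1}$ points have type outside it. So admissible subspaces are closed under intersection, and one of least dimension is the least one. If $X\subseteq X'$, then $L(X')$ is admissible for $X$, which gives the second claim. \qed
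\end{proof}

\begin{proof}[of Lemma~\ref{lem:elastic}]
Put $L=L(X)$ and $\beta=\Lambda^{d-\dim L}$, so that $|P|\leq\beta$. For $s\in E$ let $m_s$ be the number of points of type $s$ in $X$. This $m$ satisfies the first part of the definition. For the second part we may assume $E\neq\emptyset$.

Let $G$ be the matrix with columns $A_ts$ for $s\in E$, and let $b'=b_t-A_tv(P)$. Then $G$ has at most $n$ rows. The entries of $G$ and of $b'$ are integers of absolute value at most $\gamma$ and $2\gamma\beta$, respectively. The vector $m$ lies in the pointed polyhedron
\[
\{x\in\mathbb Q^E\mid x\geq0,\ Gx\geq b'\}.
\]
By the decomposition theorem for polyhedra \cite{Sch}, $m=m^0+m^1$, where $m^0$ is a convex combination of vertices, $m^1\geq0$, and $Gm^1\geq0$.

A vertex has at most $n$ nonzero coordinates. By Cramer's rule each of them is at most $2\,n!\,\gamma^n\beta$. Hence $\sum_sm^0_s\leq(\Lambda-1)\beta$.

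Let $E'=\{s\in E\mid m^1_s>0\}$, and let $L'\subseteq L$ be its span. A point of $X$ with type outside $L'$ lies in $P$, or has a type $s\in E$ with $m_s=m^0_s$. There are at most $\beta+(\Lambda-1)\beta=\Lambda\beta$ such points. If $L'\neq L$, then $L'$ would be admissible, contrary to the choice of $L$. Thus $E'$ and $E$ both span $L$. By Lemma~\ref{lem:span}, $x=\sum_{s\in E'}m^1_ss$ is a positive combination of $E$, and $A_tx=Gm^1\geq0$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:complete}]
Take the domain of the model, with the true types, and put $L_w=L(R(w))$. Let $P(w)$ be the set of successors of $w$ with type outside $L_w$, and $E(w)$ the set of types of its other successors. Then $|P(w)|\leq B$, and (N2) is Lemma~\ref{lem:elastic}. Define
\[
h_1(w)=(B+1)\dim L_w+|P(w)|,\qquad h(w)=h_0(w)+h_1(w)\leq H .
\]

Let $wRu$. Then $R(u)\subseteq R(w)$, so $L_u\subseteq L_w$ and $E(u)\subseteq E(w)$. Every point of $\{u\}\cup P(u)$ is a successor of $w$. Hence $u\prec w$ whenever $h(u)<h(w)$.

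If $L_u\neq L_w$, then $h_1(u)<h_1(w)$. If $L_u=L_w$, then $P(u)\subseteq P(w)$, and by acyclicity the inclusion is strict when $u\in P(w)$. So $h_1(u)\leq h_1(w)$ always, with strict inequality for $u\in P(w)$. This gives (N1). Together with Lemma~\ref{lem:rank} and acyclicity, it also gives (S1) and (S2).

For (N3), take a shortest path $w=w_0,\dots,w_k$ to a point of $\hull(w)$, with $w_{i+1}\in P(w_i)$. If $i+2\leq k$ and $L_{w_{i+1}}=L_{w_i}$, then $w_{i+2}\in P(w_i)$, and the path could be shortened. So $L_{w_0},\dots,L_{w_{k-1}}$ decrease strictly, and $k\leq d+1$. Thus $|\hull(w)|\leq\sum_{k\leq d+1}B^k\leq F$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sound}]
Let $V$ be the network. We construct a bounded acyclic premodel together with a map $\pi$ into $V$. Points are added one at a time. Each receives as its successor set a finite closed set of earlier points, which never changes. So the relation is transitive and irreflexive.

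A point $a$ inherits $\tau$, $E$ and $h$ from $\pi a$. We let $P(a)$ be the set of its successors with type outside $E(a)$, and define $\hull(a)$ accordingly. The following invariants are kept, for constants $k_0\leq\dots\leq k_H$ fixed below.
\begin{itemize}
\item[](I1) $aRb$ implies $\pi b\prec\pi a$.
\item[](I2) $\pi$ maps $P(a)$ onto $P(\pi a)$, and is injective on $\hull(a)$.
\item[](I3) $a$ is correct, and $|R(a)|\leq k_{h(a)}$.
\end{itemize}
Call a finite set of constructed points \emph{faithful} if it is $P$-closed and $\pi$ is injective on it.

\smallskip
\noindent\emph{Claim.} Let $Y$ be faithful and $w\in V$. After adding finitely many points, there is a faithful $Y'\supseteq Y$ with $\pi Y'=\pi Y\cup\hull(w)$. Moreover, if $w\notin\pi Y$ and a point $c\in Y$ with $\pi c\prec w$ is given, then the point of $Y'$ over $w$ can be made a predecessor of $c$.
\smallskip

We use induction on $h(w)$. If $w\in\pi Y$, take $Y'=Y$, since $\pi Y$ is $P$-closed by (I2). Otherwise apply the induction hypothesis to the members of $P(w)$ in turn. This gives a faithful $Y_1\supseteq Y$ with $\pi Y_1=\pi Y\cup(\hull(w)\setminus\{w\})$. Let $\tilde P$ be the set of points of $Y_1$ over $P(w)$.

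For each $s\in E(w)$ choose $u_s\prec w$ of type $s$, by (S1). The induction hypothesis gives a point $b_s$ over $u_s$ in some faithful extension of $Y_1$. The \emph{generators} are the points of $\tilde P$, the points $b_s$, and $c$ if it is given. Let $X$ be the union of their cones. By (I1) and transitivity, $\pi x\prec w$ for all $x\in X$.

The points of $X$ with type outside $E(w)$ are exactly those of $\tilde P$. Indeed, the points of $\tilde P$ have such types by (N1). Conversely, let $x$ be such a point, lying in the cone of a generator $g$. Since $E(g)\subseteq E(w)$, we have $x\in\{g\}\cup P(g)$. By (I2) and $\pi g\prec w$, it follows that $\pi x\in P(w)$. Some faithful set contains $g$ and $\tilde P$, and hence also $x$. Injectivity on that set gives $x\in\tilde P$.

All generators have rank less than $h(w)$. So, with $k_{-1}=0$,
\[
|X|\leq k':=(F+2^d+1)(1+k_{h(w)-1}).
\]
By (N2) there are integers $m_s\geq k'$ with $v(\tilde P)+\sum_{s\in E(w)}m_ss\in K_{\tau(w)}$. Only finitely many triples $(v(P(w)),E(w),\tau(w))$ are possible. Fixing one solution for each, we obtain a bound $k_{h(w)}\geq k_{h(w)-1}$ on $|\tilde P|+\sum_sm_s$ which depends only on the rank.

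For each $s\in E(w)$, add to $X$ new copies of $b_s$, with the same image and successor set as $b_s$, until $X$ has exactly $m_s$ points of type $s$. The copies satisfy the invariants, and $X$ remains closed. Finally, add a point $a$ over $w$ with $R(a)=X$. Then $P(a)=\tilde P$, the set $Y'=Y_1\cup\{a\}$ is faithful, and $a$ satisfies the invariants. This proves the claim.

\smallskip
Start by applying the claim to $Y=\emptyset$ and a point whose type contains $D$. Then treat all constructed points $c$ and all their demands $C$ in a fair order. By (S2) there is $y\succ\pi c$ whose type contains $C$. The set $Y=\hull(c)$ is faithful, and $y\notin\pi Y$ because its rank is too large. So the claim supplies a predecessor of $c$ which meets $C$. The limit is a bounded acyclic premodel, and Lemma~\ref{lem:fold} applies. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:decide}]
The \emph{shape} of a point $w$ is the isomorphism class of the network $\hull(w)$ with root $w$. Call a set $\mathcal S$ of shapes \emph{stable} if for each $\sigma\in\mathcal S$:
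\begin{enumerate}
\item all points of $\sigma$ have shapes in $\mathcal S$;
\item each requirement of the root is met, at a point of shape $\sigma$, in some network with at most $2F$ points, all of which have shapes in $\mathcal S$.
\end{enumerate}
The shapes of a saturated network form a stable set: if $u$ witnesses a requirement of $w$, use $\hull(w)\cup\hull(u)$.

Conversely, let $\mathcal S$ be stable, and start with any of its shapes. For each point $w$ and each of its requirements, take a fresh copy of the network from item~2, and identify the hull of its distinguished point with $\hull(w)$. The common part is $P$-closed in both networks. So every point keeps its hull, and the union is a network with shapes in $\mathcal S$. Repeating this $\omega$ times yields a saturated network.

It therefore suffices to find the largest stable set by elimination, and to look in it for a root whose type contains $D$. There are doubly exponentially many networks on subsets of $\{1,\dots,2F\}$. Condition (N2) is an integer linear program of exponential size, so it can be checked in doubly exponential time \cite{Sch}. The whole procedure has the same bound. \qed
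\end{proof}

\subsection*{The lower bounds}

\begin{proof}[of Lemma~\ref{lem:arith}]
\emph{From conditions to comparisons.} By repeated doubling, the left side of each condition is computed by a straight-line program of polynomial length with instructions
\[
y=\sharp C_i,\qquad y=[G']\,y',\qquad y=-y',\qquad y=y'+y'',
\]
where $y,y',y''$ are distinct integer variables. Copying is the case $G'=\top$. For each variable $y$ take fresh names $\cn Y^+,\cn Y^-$, and read $y$ as $\sharp\cn Y^+-\sharp\cn Y^-$. The concept $\mathit{Ax}_\Phi$ declares all these names disjoint from each other and from all the $C_i$.

Move the negative terms to the other side. Each instruction becomes an equation $\sharp A=\sharp A'$, where $A$ and $A'$ are disjoint, and are unions of fresh names and possibly a $C_i$. For $y=[G']\,y'$ there is one equation for each truth value of $G'$. The final test compares $\sharp\cn Y^+$ with $\sharp\cn Y^-$. So it remains to express, at $\cn N$-objects, comparisons $\sharp A>\sharp A'$ of such disjoint concepts. The concept $\mathit{Ax}_\Phi$ then imposes the required Boolean combinations of them on $\cn N$-objects.

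\emph{From comparisons to the index $r=p/q$.} For each comparison take fresh names $\cn H_0,\dots,\cn H_{q-1}$. Declare that they partition the domain, that $A'$ is contained in $\cn H_0$, and that $A$ is contained in $\cn H_{q-1}$. Put $J_i=\cn H_i\sqcup\dots\sqcup\cn H_{i+p-1}$, with subscripts modulo $q$. At $\cn N$-objects require $\neg MrR.J_i$ for all $i<q$.

Every successor lies in exactly $p$ of the $J_i$. So the $q$ inequalities $\sharp J_i\leq r\cdot\sharp\top$ are all equalities. Since $J_0$ contains $A'$ and is disjoint from $A$, the concept
\[
MrR.\bigl((J_0\sqcap\neg A')\sqcup A\bigr)
\]
holds at an $\cn N$-object iff $\sharp A>\sharp A'$. This completes the definition of $\mathit{Ax}_\Phi$ and proves claim~1.

\emph{Claim 2.} Old objects are put in no $\cn Y^\pm$. For each comparison, every object is put in some $\cn H_i$ in accordance with the declarations.

Process the $\cn N$-objects in order of the original number of their successors. They are irreflexive, so each comes strictly after all its $\cn N$-successors. A blank object added for $w$ becomes a successor of $w$ and of all predecessors of $w$. It therefore affects no other $\cn N$-object processed so far.

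For $w$, first add blank objects in $\cn Y^+$ or in $\cn Y^-$, until every variable $y$ has the value which its program prescribes at $w$. Let $w$ now have $k$ successors. Add $(q-1)k$ more blank objects, lying in no $\cn Y^\pm$. They lie in no $A$ or $A'$. So, for each comparison separately, they can be distributed among the $\cn H_i$ so that $w$ has exactly $k$ successors in each. Now $\mathit{Ax}_\Phi$ holds at $w$.

Each object gains finitely many successors, and each blank object has finitely many predecessors. So the result is an interpretation. \qed
\end{proof}

In the next two proofs an alternating machine has \emph{control values} $c\in\{0,1\}^m$, where $m$ is polynomial in the input length. Each value is existential or universal, and there are partial functions $\nxt_1,\dots,\nxt_g$, with $g$ constant. All this is computed by circuits of polynomial size. A \emph{choice} at $c$ is a set of subscripts $j$ for which $\nxt_j(c)$ is defined. It must contain all of them if $c$ is universal, and at least one if $c$ is existential. Accepting values are universal without moves, and rejecting values are existential without moves.

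An object \emph{holds} a word in the names $\cn B_0,\dots,\cn B_{m-1}$, and a choice in the names $\cn F_1,\dots,\cn F_g$. A circuit relating the names of one object is expressed by a Boolean concept, with an auxiliary name for each gate. Alternating polynomial space is EXPTIME, and alternating exponential space is 2EXPTIME \cite{CKS}. In both cases we may assume that all computation branches halt.

\begin{proof}[of Lemma~\ref{lem:exp}]
Let the control values be the configurations of an alternating polynomial space machine with an EXPTIME-hard language. Let a Boolean concept $G_0$ say that $\cn N_1,\dots,\cn N_g$ are contained in $\cn N$, and that every $\cn N$-object holds a value $c$ and a choice at $c$. It also says that, for each chosen $j$, the object holds $\nxt_j(c)$ in further names $\cn B^j_l$. Let $\Phi$ require, at $\cn N\sqcap\cn F_j$,
\begin{equation}\label{eq:hamming}
\sharp\cn N_j-\sum_l\Bigl([\cn B^j_l]\,\sharp(\cn N_j\sqcap\neg\cn B_l)+[\neg\cn B^j_l]\,\sharp(\cn N_j\sqcap\cn B_l)\Bigr)>0 .
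\end{equation}
Let $D$ say that the current object lies in $\cn N$ and holds the initial configuration, and that $G_0\sqcap\mathit{Ax}_\Phi$ holds at it and at all its successors.

Suppose that $D$ has an instance, and restrict the model to its cone. Then $\Phi$ is satisfied. The sum in \eqref{eq:hamming} is the total Hamming distance between $\nxt_j(c)$ and the words held by the $\cn N_j$-successors. It is less than their number, so one of them holds $\nxt_j(c)$. By induction on the remaining running time, every reachable configuration held by an $\cn N$-object is accepting.

Conversely, take an accepting computation tree, ordered by proper descent. Put all nodes in $\cn N$, and put a child obtained by $\nxt_j$ in $\cn N_j$ and in no other $\cn N_{j'}$. Process the nodes from the leaves upward. For a node $w$ and a chosen $j$, add copies of the corresponding child, with the same names and successors, below $w$ and its predecessors. Each copy raises the left side of \eqref{eq:hamming} at $w$ by $1$. It affects neither the other subscripts nor the nodes processed earlier. So we obtain a finite acyclic interpretation satisfying $\Phi$, and Lemma~\ref{lem:arith} gives a model of $D$. \qed
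\end{proof}

\begin{proof}[of Lemma~\ref{lem:2exp}]
Take an alternating exponential space machine with a 2EXPTIME-hard language. We represent its tape by a multiset of numbers below $2^m$, one code for each pair (cell, its symbol). A control value $c$ records the state, the head position, the symbol last read, and the phase of the simulation. It also records the size $\mathrm{size}(c)$ and the sum $\mathrm{sum}(c)$ of the multiset.

Starting from the empty multiset, the simulation inserts the initial tape cell by cell. To simulate a step, it existentially guesses the scanned symbol and removes the corresponding code, which is possible only if the code is present. Then it branches as the machine does, and inserts the code for the symbol written. Thus every move inserts or removes one number, namely the absolute value of the change in $\mathrm{sum}(c)$.

Configurations will be objects in $\cn Z_0$ or $\cn Z_1$, and moves will be objects in $\cn X_{i,j}$, where $i\in\{0,1\}$ and $1\leq j\leq g$. All these names are contained in $\cn N$. An object in $\cn Z_i$ holds a value $c$ and a choice at $c$. An object in $\cn X_{i,j}$ holds a value $c$, and holds $c'=\nxt_j(c)$ in names $\cn B'_l$. The remaining inclusions are
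\begin{align*}
\cn N&\sqsubseteq\exists R.\cn U\ \sqcap\leqslant\!1R.\cn U,\\
\cn Z_i\sqcap\cn F_j&\sqsubseteq\exists R^-\!.\cn X_{i,j},\\
\cn X_{i,j}&\sqsubseteq\exists R.\cn Z_{1-i}\ \sqcap\leqslant\!1R.\cn Z_0\ \sqcap\leqslant\!1R.\cn Z_1,\\
\cn X_{i,j}&\sqsubseteq\bigl(\cn B_l\leftrightarrow\exists R.(\cn Z_i\sqcap\cn B_l)\bigr)\sqcap\bigl(\cn B'_l\leftrightarrow\exists R.(\cn Z_{1-i}\sqcap\cn B_l)\bigr)\quad(l<m).
\end{align*}
At $\cn N$-objects $\sharp\cn U=1$. So a number with binary digits $G_l$ at the current object can be used in conditions, as $\sum_l2^l[G_l]\,\sharp\cn U$. Objects in a name $\cn T$ are \emph{tokens}, and the word held by a token is its code. We impose the conditions
\begin{align*}
\text{at }\cn Z_i:&\quad\sharp\cn T=\mathrm{size}(c),\qquad\textstyle\sum_l2^l\,\sharp(\cn T\sqcap\cn B_l)=\mathrm{sum}(c),\\
\text{at }\cn X_{i,j}:&\quad\sharp\cn T=\max(\mathrm{size}(c),\mathrm{size}(c')).
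\end{align*}
The concept $D$ describes a $\cn Z_0$-object holding the initial value.

In a model, an object $z\in\cn Z_i$ represents its control value together with the multiset of codes of its token successors. For a chosen $j$, take a predecessor $x\in\cn X_{i,j}$ of $z$, and the unique $\cn Z_{1-i}$-successor $z'$ of $x$. Then $z'$ holds $c'=\nxt_j(c)$. The token sets of $z$ and $z'$ are contained in that of $x$, and the larger one has the same size as that of $x$. So they are nested, and differ in one token, whose code is $|\mathrm{sum}(c)-\mathrm{sum}(c')|$. Hence the move is possible, and $z'$ represents its result. By induction on the remaining running time, the machine accepts.

Conversely, take an accepting tree of the simulation. Create a configuration object for each node, in $\cn Z_0$ or $\cn Z_1$ according to the parity of its depth. Create a move object for each edge, a token for each insertion, and one $\cn U$-object. The successors of a configuration are the $\cn U$-object and the tokens currently present. The successors of a move are the two ends of its edge and their successors. This finite acyclic interpretation satisfies all inclusions and conditions, and Lemma~\ref{lem:arith} applies. \qed
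\end{proof}

\begin{proof}[of Lemma~\ref{lem:cycle}]
One inclusion is transitivity. For the other, let $w$ be a $\cn V$-successor of $x$. It has a $\cn Z$-successor, which is a successor of $x$, and so equals $z$. It also has a $\cn Z$-predecessor $z'$. Since $z'\in\cn V$, it has in turn a $\cn Z$-predecessor $z''$. Both $z'$ and $z$ are $\cn Z$-successors of $z''\in\cn V$. Hence $z'=z$, and $zRw$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:undec}]
It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started in a location $\ell_0$ with both counters zero, has a run visiting $\ell_0$ infinitely often \cite{AH}. Add a third counter. It takes an arbitrary natural value at each transition from $\ell_0$, and decreases by $1$ at every other transition. The question becomes whether there is an infinite run. Each transition $\delta$ is given by a source location, a target location $\ell_\delta$, and a system of linear equations and inequalities between the old values $x_1,x_2,x_3$ and the new values $x'_1,x'_2,x'_3$.

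The terminology contains \eqref{eq:cycle} for two pairs of names, $(\cn Z_0,\cn V_0)$ and $(\cn Z_1,\cn V_1)$. For $i\in\{0,1\}$, each location $\ell$ and each transition $\delta$, it also contains
\begin{align}
\cn Z_i\sqcap\cn Q_\ell&\sqsubseteq\bigsqcup_{\delta'\text{ from }\ell}\exists R^-\!.\cn X_{i,\delta'},\label{eq:step}\\
\cn X_{i,\delta}&\sqsubseteq\cn N\sqcap\exists R.(\cn Z_{1-i}\sqcap\cn Q_{\ell_\delta})\ \sqcap\leqslant\!1R.\cn Z_0\ \sqcap\leqslant\!1R.\cn Z_1.\notag
\end{align}
At $\cn X_{i,\delta}$ we impose the system of $\delta$ as conditions, reading $x_k$ as $\sharp(\cn V_i\sqcap\cn A_k)$, $x'_k$ as $\sharp(\cn V_{1-i}\sqcap\cn A_k)$, and the constant $1$ as $\sharp\cn Z_{1-i}$. Let
\[
D=\cn Z_0\sqcap\cn Q_{\ell_0}\sqcap\forall R.\neg(\cn A_1\sqcup\cn A_2).
\]

In a model, let $z\in\cn Z_i\sqcap\cn Q_\ell$ represent the location $\ell$ and the counter values $\sharp(\cn V_i\sqcap\cn A_k)$ at $z$. By \eqref{eq:step}, $z$ has a predecessor $x\in\cn X_{i,\delta}$ for some transition $\delta$ from $\ell$. The only $\cn Z_i$-successor of $x$ is $z$. It also has a unique $\cn Z_{1-i}$-successor $z'$, which lies in $\cn Q_{\ell_\delta}$. By Lemma~\ref{lem:cycle}, the numbers counted at $x$ are the counter values of $z$ and $z'$. So $z'$ represents a result of $\delta$. Starting from an instance of $D$, we obtain an infinite run.

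Conversely, take an infinite run. For its $j$-th configuration, with $i=j\bmod2$, create a set $S_j\subseteq\cn V_i$ on which $R$ is the full relation. It consists of one object in $\cn Z_i\sqcap\cn Q_\ell$, where $\ell$ is the location, and of $x_k$ further objects in $\cn A_k$, for $k=1,2,3$. For the $j$-th transition $\delta$ create an object in $\cn N\sqcap\cn X_{i,\delta}$ with successor set $S_j\cup S_{j+1}$. All neighbourhoods are finite, all inclusions and conditions hold, and the $\cn N$-objects are irreflexive. Lemma~\ref{lem:arith} gives a model.

For finite models, start with a deterministic two-counter machine. Let the third counter increase at every step, and omit \eqref{eq:step} for the halting location. A halting run gives a finite model as above. In a finite model the third counter is bounded, so the run read from the model reaches the halting location. Thus the halting problem reduces to satisfiability over finite models. \qed
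\end{proof}

\end{document}
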